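\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\Box$\par\medskip}
\newcommand{\proof}{\noindent{\sc Proof}.~}
\newcommand{\step}[1]{\par\smallskip\noindent{\sc #1}.~}
\newtheorem{theo}{\bf\sffamily Theorem}
\newtheorem{prop}{\bf\sffamily Proposition}
\newtheorem{lemma}{\bf\sffamily Lemma}
\newtheorem{rem}{\bf\sffamily Remark}

\begin{document}
\title{\sffamily\bfseries The wiring diagrams that force bang-bang control of the final potential in networks of Gate Control type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
The Britton--Skevington model of the Gate Control Theory of Pain is a network of leaky cells coupled by bounded increasing synapses. For networks of this type, of any size and with synapses of positive slope, we minimize the final potential of one cell by means of a bounded scalar stimulus. We determine all the signed wiring diagrams for which the optimal controls are bang-bang whatever the kinetics, the initial state and the horizon. Assume that each cell lies on a walk from the stimulus to the output, and follow the stimulus until it first forks. The property holds if and only if there is no fork, or all the walks from the fork through its branches to the output have the same sign. In that case we bound the number of switchings explicitly. For every other diagram there is an open set of smooth data for which no bang-bang control is optimal. If such a diagram is stimulated at a single cell, any measurable control can be forced on an initial interval by suitable data with $C^1$ synapses. The three-cell pain gate also admits arbitrary measurable optimal controls on an initial interval.
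\end{abstract}

\section{Introduction and some preliminaries}

This paper starts from the Gate Control Theory of Pain of R. Melzack and P. Wall \cite{MW}, in the form given to it by N.F. Britton and S.M. Skevington \cite{BS}. With neurostimulators in mind, G. D\'{\i}az and J.I. D\'{\i}az \cite{DD} took an input frequency as a control and asked whether the best stimulation is of on--off type. Their hypotheses on the synapses are qualitative. This is natural, since the signs of the connections are much better known than the synaptic functions, which vary between patients. It leads to the question studied here: {\em for which circuits is the bang-bang property a consequence of the wiring alone?}

We consider the potentials $V=(V_k)$ of finitely many cells, governed by
\begin{equation}
\dot V_k=-\lambda_kV_k+c_k+\sum_{j\to k}\alpha_{jk}G_{jk}(V_j),\qquad V_s(t)\doteq u(t)\in[-1,1].
\label{eq:net}
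\end{equation}
The sum runs over the arrows of a diagram $\Gamma$, whose vertex $s$ is the stimulus. The sign $\alpha_{jk}=\pm1$ distinguishes excitation from inhibition, and the synapses $G_{jk}$ are increasing. As in \cite{DD}, the pain at a final time $t_f$ is a strictly increasing function of the potential of an output cell $T$. Minimizing it amounts to minimizing
\begin{equation}
\mathbb J(u)=V_T(t_f)
\label{eq:cost}
\end{equation}
over the measurable controls. A control is {\em bang-bang} if $|u|=1$ almost everywhere.

The answer can be read from the diagram. Suppose that every cell lies on a walk from $s$ to $T$. Starting from $s$, move forward as long as there is exactly one new cell to go to. Either all the cells are visited, or one meets a fork. We call $\Gamma$ {\em discordant} if two walks of opposite signs lead from this fork, through its branches, to $T$. Otherwise we call it {\em concordant}. For bounded $C^1$ synapses of positive slope we prove the following.
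\begin{itemize}
\item If $\Gamma$ is concordant, optimal controls exist for all data. They are all bang-bang, with an explicit bound on the number of switchings (Theorem \ref{th:con}).
\item If $\Gamma$ is discordant, there is an open set of smooth data for which no bang-bang control is optimal (Theorem \ref{th:dis}).
\item If $\Gamma$ is discordant and $s$ has a single target, then for any measurable $w:[0,\ell]\to[-1,1]$ there are data for which every optimal control begins with $w$ (Theorem \ref{th:univ}).
\end{itemize}
The data include the initial state and the horizon. The pain gate is discordant. Its stimulus has two targets, but an explicit construction gives the third conclusion for it too, with a unique optimal control (Theorem \ref{th:gate}).

The bang-bang principle for linear systems goes back to LaSalle \cite{La}. Nonlinear versions under conditions on Lie brackets are due to Krener \cite{Kr} and Sussmann \cite{Su1}, and the fork-free case of Theorem \ref{th:con} is a result of that kind. When all the walks from $s$ to $T$ have one sign, the system is monotone in the sense of Angeli and Sontag \cite{AS}. The optimality of an extreme input is then well known (see \cite{SME}, and \cite{TDJ} for problems with constraints). Singular arcs have been found in many particular biomedical models \cite{SL}. Sussmann \cite{Su2} showed that any measurable control is time-optimal for some smooth system (see also \cite{BoS}). There the vector fields are chosen freely, whereas here the diagram is prescribed and only increasing functions of one variable are available. Our criterion is in the spirit of Thomas' rules, which relate signed diagrams to the dynamics without control (see \cite{AHS}). We know of no earlier necessary and sufficient condition of this type for the bang-bang property.

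The functional of \cite{DD} also contains integral terms, and a unique optimal control with one switching is asserted there. We do not use that assertion. Its derivation takes the co-state of the excitatory cell to be zero, although the equation of this co-state is forced by that of $T$ (see \eqref{eq:adj}). This coupling is the source of the singular arcs in Theorem \ref{th:gate}.

Section 2 describes the networks and their diagrams. Section 3 studies the states and co-states. Its main point is that arbitrary sequences of elementary operations on the co-state can be reproduced, approximately, by an autonomous network. Section 4 contains the results on the optimal control problem.

\section{On the mathematical model}

A {\em diagram} $\Gamma$ consists of finitely many cells, among them $T$, a further vertex $s$, and signed arrows $j\to k$ with $j\ne k$. There is at most one arrow for each ordered pair, and no arrow ends at $s$. A {\em walk} follows the arrows and may repeat vertices. Its sign is the product of the signs of its arrows, so that a walk of length zero is positive. We assume throughout:
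\begin{itemize}
\item[(W)] Every cell lies on a walk from $s$ to $T$.
\item[(G)] $\lambda_k>0$, $c_k\in\R$, and each $G_{jk}\in C^1(\R)$ is bounded, with $G_{jk}'>0$.
\end{itemize}
The {\em data} are $\lambda$, $c$, $G$, $V(0)$ and $t_f$. System \eqref{eq:net} is the synaptic model of an der Heiden \cite{An} used in \cite{BS,DD}, with time constants $1/\lambda_k$ and with the cells above their firing thresholds. Its solutions exist for all times. When constructing an example it suffices to define each synapse on the bounded range that its argument can reach. In particular, $G_{sk}$ matters only on $[-1,1]$.

Give the label $0$ to $s$. If $0,\dots,i$ have been labelled and $i$ has exactly one unlabelled successor, label it $i+1$. The process stops at some $r\ge0$. This is the forcing rule familiar from strong structural controllability \cite{MZC}. We call $C=\{1,\dots,r\}$ the {\em stem}. We denote by $R$ the set of the remaining cells, and by $N$ the set of successors of $r$ in $R$. By construction,
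\begin{equation}
\hbox{for $i<r$, the successors of $i$ include $i+1$ and lie in $\{1,\dots,i+1\}$.}
\label{eq:stem}
\end{equation}
By (W), either $R=\emptyset$ or $N$ has at least two elements. In the second case $r$ is the {\em fork} and the elements of $N$ are its {\em branches}. Note that $r\ge1$ exactly when $s$ has a single target.

The diagram is {\em concordant} if $R=\emptyset$, or if all the walks from $r$ to $T$ whose first arrow ends in $N$ have the same sign. Otherwise it is {\em discordant}. It is {\em coherent} if all the walks from $s$ to $T$ have the same sign. Coherent diagrams are concordant.

\begin{rem}\rm
Write $\dashv$ for a negative arrow. The gate of \cite{BS,DD}, stimulated through the small fibers, has the diagram
\begin{equation}
s\to E\to T,\qquad s\to T,\qquad T\to I\dashv T.
\label{eq:gate}
\end{equation}
It forks at $s$, and the walks $s\to T$ and $s\to T\to I\dashv T$ show that it is discordant. It becomes concordant if either the cell $E$ or the arrow $s\to T$ is removed.

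The order of the motifs matters. A negative loop placed entirely upstream of a coherent feedforward loop gives a concordant diagram, while the reverse order gives a discordant one. Nor is a feedforward loop needed: $s\to T\to I_1\dashv T$ is concordant, but adding a second interneuron $T\to I_2\dashv T$ makes it discordant.\fin
\end{rem}

Suppose that $\Gamma$ is discordant, and let $D$ be the set of the cells that can be reached from $R$, including $R$. Then $T\in D$ and no arrow leaves $D$. Given an arrow $j\to k$ in $D$ and a weight $c>0$, we call {\em move} the map
$$
\xi\longmapsto \xi+c\,\alpha_{jk}\xi_k\,e_j,\qquad \xi\in\R^D,
$$
where $(e_j)$ is the canonical basis.

\begin{lemma}\label{le:moves}
If $\Gamma$ is discordant, finitely many moves transform $e_T$ into a vector $\bar\xi$ such that $\alpha_{ra}\bar\xi_a$ and $\alpha_{rb}\bar\xi_b$ have strictly opposite signs for some $a,b\in N$.
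\end{lemma}
\proof
Moves along a spanning tree of $D$ directed towards $T$ transform $e_T$ into a vector $\xi^0$ with no zero entry and with $\xi^0_T=1$. Take a walk $r\to l\to\cdots\to T$ with $l\in N$. Starting from $\xi^0$, apply moves with large weights to the arrows of the part from $l$ to $T$, in reverse order. No entry vanishes at any stage, and at the end $\alpha_{rl}\xi_l$ has the sign of the walk.

If the lemma were false, the numbers $\alpha_{rl}\xi_l$, $l\in N$, would have a common sign at every stage. A move changes only one entry and $|N|\ge2$, so this sign could never change. All the walks considered would then have the sign determined by $\xi^0$, a contradiction.\fin

\section{Dynamics of the states and of the co-states}

The co-state of a solution of \eqref{eq:net} is defined by
\begin{equation}
\dot P_j=\lambda_jP_j-\sum_{k:\,j\to k}\alpha_{jk}G_{jk}'(V_j)P_k,\qquad P(t_f)=e_T.
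\label{eq:adj}
\end{equation}
For a fixed control, $P(t)$ is the gradient of $V_T(t_f)$ with respect to $V(t)$. With
$$
\xi_j=e^{-\lambda_jt}P_j,\qquad m_{jk}(t)=e^{(\lambda_k-\lambda_j)t}G_{jk}'(V_j(t)),
$$
the equation becomes
\begin{equation}
\dot\xi_j=-\sum_{k:\,j\to k}\alpha_{jk}m_{jk}\xi_k.
\label{eq:xi}
\end{equation}

\begin{lemma}\label{le:sign}
If all the walks from a cell $j$ to $T$ have the sign $\sigma$, then $\sigma P_j(t)>0$ for $t<t_f$. This remains true if the coefficients $G'_{jk}(V_j(t))$ in \eqref{eq:adj} are replaced by any positive continuous functions.
\end{lemma}
\proof
Picard iteration of \eqref{eq:xi} from $t_f$ expresses $\xi_j(t)$ as an absolutely convergent sum over the walks from $j$ to $T$. Each term is the sign of the walk times a positive iterated integral.\fin

The next proof is a matrix form of P\'olya's factorization of disconjugate equations.

\begin{prop}[Zeros of the switching function]\label{pr:zeros}
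Let $\Gamma$ be concordant with $r\ge1$. Let $L$ bound the Euclidean operator norm of the Jacobian of \eqref{eq:net} with respect to $V$ along a solution. Then $P_1$ has at most $r\lceil 2Lt_f\rceil$ zeros in $[0,t_f]$.
\end{prop}
\proof
By \eqref{eq:stem}, the vector $P_C=(P_1,\dots,P_r)$ satisfies
$$
\dot P_C=A(t)P_C-f(t)e_r,\qquad f=\sum_{l\in N}\alpha_{rl}G'_{rl}(V_r)P_l,
$$
where $\|A\|\le L$, $A_{il}=0$ for $l>i+1$, and $A_{i,i+1}\ne0$. If $R\ne\emptyset$, Lemma \ref{le:sign} shows that $f(t)\neq 0$ for $t<t_f$.

Consider a closed interval of length at most $1/(2L)$. Let $\dot X=AX$, with $X$ equal to the identity at the left end. Since $\|X-{\rm Id}\|\le e^{1/2}-1<1$, no leading principal minor of $X$ vanishes. Hence $X=YU$ with $C^1$ factors, $Y$ invertible and lower triangular, and $U$ upper triangular with unit diagonal. In the identity
$$
\dot UU^{-1}=Y^{-1}AY-Y^{-1}\dot Y
$$
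the left side is strictly upper triangular, and the right side vanishes above the first superdiagonal. Therefore $\psi=Y^{-1}P_C$ satisfies
$$
\dot\psi_i=\frac{A_{i,i+1}Y_{i+1,i+1}}{Y_{ii}}\,\psi_{i+1}\quad(i<r),\qquad \dot\psi_r=-\frac{f}{Y_{rr}}.
$$
Suppose that $\psi_1=P_1/Y_{11}$ has $r+1$ zeros in the interval. By Rolle's theorem every $\psi_i$ has at least two zeros, and $f$ vanishes at an interior point. This is impossible if $R\ne\emptyset$. If $R=\emptyset$, then $f\equiv0$, and we obtain in turn $\psi_r\equiv0,\dots,\psi_1\equiv0$, contrary to $P(t_f)\ne0$. It remains to cover $[0,t_f]$ by $\lceil2Lt_f\rceil$ such intervals.\fin

We turn to discordant diagrams. By \eqref{eq:xi}, a short pulse in $m_{jk}$ performs a move. However, the $m_{jk}$ cannot be prescribed freely, because a potential which returns to a level finds there the same slope as before. We overcome this by building the network backwards in time. The leak then makes the potentials so fast that the old levels are crossed with negligible effect.

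A {\em staircase network} is a system \eqref{eq:net} without stimulus whose synapses are smooth and nondecreasing, with compactly supported derivatives (possibly zero). Along its solutions, $\zeta_k=e^{\lambda_kt}\dot V_k$ satisfies
\begin{equation}
\dot\zeta_k=\sum_{j\to k}\alpha_{jk}m_{jk}\zeta_j.
\label{eq:zeta}
\end{equation}
Fix the rates $\lambda_k$. We say that $(\zeta,\xi)\in(\R\setminus\{0\})^D\times\R^D$ is {\em attainable} if some staircase network on $D$ has a solution on $(-\infty,0]$, with co-state $P(0)=e_T$, such that $(\zeta(t),\xi(t))=(\zeta,\xi)$ for all $t$ near $-\infty$. In that case each $V_j$ escapes monotonically to infinity as $t\to-\infty$.

\begin{lemma}\label{le:real}
If $\bar\xi$ is obtained from $e_T$ by finitely many moves, then for every $\bar\zeta\in\R^D$ there are attainable pairs arbitrarily close to $(\bar\zeta,\bar\xi)$.
\end{lemma}
\proof
Taking all the synapses equal to zero, we see that the closure of the set of attainable pairs contains $\R^D\times\{e_T\}$. We prove that this closure is invariant under
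\begin{equation}
(\zeta,\xi)\longmapsto(\tilde\zeta,\tilde\xi)=\big(\zeta-c\,\alpha_{jk}\zeta_je_k,\ \xi+c\,\alpha_{jk}\xi_ke_j\big).
\label{eq:pair}
\end{equation}
This suffices, since $\zeta\mapsto\tilde\zeta$ is invertible. By continuity we may suppose that $(\zeta,\xi)$ is attainable and that $\tilde\zeta_k\ne0$.

Take a network and a solution which attain $(\zeta,\xi)$. Let $K$ be the sum of the oscillations of its synapses, which we call the old ones. Let $h>0$ be small, let $\tau$ be very negative, and let $m$ be a smooth function of integral $c$, positive on $(\tau,\tau+h)$ and zero elsewhere. The levels taken by $V_j$ on this interval are not taken at later times. Add to $G_{jk}$ the smooth step $g$ defined by
\begin{equation}
g'(V_j(t))=e^{(\lambda_j-\lambda_k)t}m(t)\qquad(\tau\le t\le\tau+h),
\label{eq:step}
\end{equation}
with $g'=0$ at all other levels and $g=0$ on $V_j([\tau+h,0])$. The solution and its co-state are unchanged on $[\tau+h,0]$. We continue them backwards in the new network.

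On $[\tau,\tau+h]$, as long as the old synapses stay constant, only $V_k$ is affected. Its displacement is at most $he^{-\lambda_k\tau}(|\zeta_k|+c|\zeta_j|)$, whereas
$$
|V_k(\tau+h)|\sim e^{-\lambda_k(\tau+h)}|\zeta_k|/\lambda_k\qquad(\tau\to-\infty).
$$
So for a small $h$, independent of $\tau$, the old synapses do stay constant. By \eqref{eq:xi} and \eqref{eq:zeta}, the pair at time $\tau$ is exactly $(\tilde\zeta,\tilde\xi)$.

For $t\le\tau$, the new step is constant as long as $\zeta_j$ keeps its sign. Then every cell satisfies $\dot V_l=-\lambda_lV_l+f_l(t)$ with $|f_l(t)-f_l(\tau)|\le K$. Integrating $\dot\zeta_l=e^{\lambda_lt}\dot f_l$ by parts gives
$$
|\zeta_l(t)-\tilde\zeta_l|\le Ke^{\lambda_l\tau}.
$$
For $\tau$ very negative no $\zeta_l$ can reach zero, and so this bound holds for all $t\le\tau$. Each potential is thus monotone and unbounded on $(-\infty,\tau]$, and the pair is constant near $-\infty$. Moreover, for every arrow $i\to l$,
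$$
\int_{-\infty}^\tau m_{il}\,dt=\int_{-\infty}^\tau e^{\lambda_lt}\,\frac{G'_{il}(V_i)|\dot V_i|}{|\zeta_i|}\,dt\le\frac{2Ke^{\lambda_l\tau}}{|\tilde\zeta_i|}.
$$
By \eqref{eq:xi} and Gronwall's lemma, the new attainable pair tends to $(\tilde\zeta,\tilde\xi)$ as $\tau\to-\infty$.\fin

In the next statement we allow translations of the potentials of the stem and the reflection $V_r\mapsto-V_r$. The reflection reverses the signs of the arrows at $r$ and preserves the class of synapses. After these changes the cost is $P^\circ(t_f)\cdot V(t_f)$ plus a constant, where $P^\circ(t_f)=\pm e_T$.

\begin{prop}[A reference trajectory]\label{pr:ref}
Let $\Gamma$ be discordant and let the $\lambda_k$ be pairwise distinct. There are a staircase network $\dot V=F(V)$ on $\Gamma$, a solution $V^\circ$ on $(-\infty,t_f]$ with $t_f>3$ and co-state $P^\circ$, two branches $a,b$, and $\eta>0$, with the following properties.
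\begin{itemize}
\item[a)] For $t\le3$, all the synapses are constant in the $\eta$-neighbourhood of $V^\circ(t)$, and $V^\circ_i(t)=0$ for $i\in C$.
\item[b)] For $t\le 3$, the functions $\mu_a=\alpha_{ra}P_a^\circ$ and $\mu_b=-\alpha_{rb}P^\circ_b$ are positive multiples of $e^{\lambda_at}$ and $e^{\lambda_bt}$.
\item[c)] If $r\ge1$, then $\lambda_b>\lambda_a$. Moreover, there is $t_1\in[3,t_f]$ such that $F_r(V)\ge-\lambda_rV_r$ in the $\eta$-neighbourhood of $V^\circ([0,t_1])$, and $V_r^\circ\ge\eta$ on $(t_1,t_f]$.
\end{itemize}
\end{prop}
\proof
Take $\bar\xi,a,b$ from Lemma \ref{le:moves}, and let $\sigma$ be the sign of $\alpha_{ra}\bar\xi_a$. Order $a,b$ so that $\sigma=1$ if $r=0$, and so that $\lambda_b>\lambda_a$ if $r\ge1$. The cells outside $D$ are kept at $0$, with zero synapses.

For $i\in C\cap D$, let $i^-$ be the predecessor of $i$ on a shortest walk from $R$ to $i$. Choose $\bar\zeta$ with $|\bar\zeta_l|=1$ on $R$ and $\bar\zeta_i=c\,\alpha_{i^-i}\bar\zeta_{i^-}$ on $C\cap D$, where $c>0$ is small. Replacing $\bar\zeta$ by $-\bar\zeta$ if necessary, we have $\sigma\bar\zeta_r>0$ when $r\in D$. Lemma \ref{le:real} gives an attainable pair $(\zeta,\xi)$ as close as we wish to $(\bar\zeta,\bar\xi)$.

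Going further back in time, we now bring the cells of $C\cap D$ to rest. We treat them in order of decreasing distance from $R$, on disjoint and very remote time intervals. For the cell $i$ we add a step \eqref{eq:step} to the arrow $i^-\to i$, with weight $|\zeta_i/\zeta_{i^-}|$. The cell $i^-$ is still moving at that stage. Backwards in time, $\zeta_i$ goes to zero without changing sign, so $V_i$ continues outwards and then stops. No potential turns back, and no earlier step is met again. Each operation therefore acts exactly as in \eqref{eq:pair}, with a weight close to $c$. For small $c$ the signs of $\xi_a$ and $\xi_b$ are preserved.

Shift the time so that all the steps are crossed after $t=4$. Translate the rest values of the stem to $0$, and reflect $V_r$ if $\sigma=-1$. This gives a) and b).

If $r\ge1$ and $r\notin D$, then c) holds with $t_1=t_f$. If $r\in D$, let $t_1$ be the right end of the interval used for the cell $r$. Up to that time, the only input to $r$ which is not locally constant is the step added on $r^-\to r$. Its signed contribution starts from its minimum, since it sets $V_r$ moving upwards. This gives the inequality for $F_r$. Finally, the rest value of $V_r^\circ$ lies strictly below all its values on $[t_1,t_f]$. Decreasing $\eta$ completes the proof.\fin

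The last result of this section says that a small switching function must vanish identically on an interval. It is a dead core property, related to the finite-time convergence in Fuller's problem \cite{ZB}. The proof follows the idea of the energy methods for free boundaries \cite{Be,ADS}.

\begin{lemma}\label{le:core}
For $r\ge1$ and $K\ge1$ there is $\eps_0>0$ with the following property. Let $\phi_0,\dots,\phi_{2r-1}$ be Lipschitz functions on $[0,1]$, with $|\phi_i|\le\eps_0$, such that almost everywhere
$$
|\dot\phi_i-\phi_{i+1}|\le K\sum_{j\le i}|\phi_j|\quad(i<2r-1),
$$
$$
|\dot\phi_{2r-1}|\le K,\qquad(-1)^r\phi_0\dot\phi_{2r-1}\le-|\phi_0|/K.
$$
Then all the $\phi_i$ vanish on $[1/4,3/4]$. If $\phi_0(0)=\dots=\phi_{r-1}(0)=0$, they all vanish at $t=0$ too.
\end{lemma}
\proof
All the constants below depend only on $r$ and $K$. Put
$$
\nu(t)=\max_i|\phi_i(t)|^{1/(2r-i)},\qquad E=\sum_{i=0}^{r-1}(-1)^{r-1-i}\phi_i\phi_{2r-1-i}.
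$$
Then $|E|\le r\nu^{2r+1}$. The derivative telescopes:
\begin{equation}
\dot E=\phi_r^2-(-1)^r\phi_0\dot\phi_{2r-1}+O(\nu^{2r+1})\ge|\phi_0|/K-K_1\nu^{2r+1}.
\label{eq:E}
\end{equation}
Suppose that $h=\nu(t)>0$ and $t+h\le1$, and set $\tilde\phi_i(z)=h^{i-2r}\phi_i(t+hz)$ for $0\le z\le1$. These functions satisfy the first two differential inequalities of the statement, and $\max_i|\tilde\phi_i(0)|=1$. Hence they are uniformly bounded and uniformly Lipschitz. The integral $\int_0^1|\tilde\phi_0|$ has a positive lower bound. Otherwise a uniform limit would have $\tilde\phi_0\equiv0$, and then successively $\tilde\phi_i\equiv0$ for all $i$, against the normalization. So for small $\eps_0$, \eqref{eq:E} gives
$$
E(t+h)-E(t)\ge c_1h^{2r+1}.
$$
If also $E(t)\ge0$, then $E(t)\le rh^{2r+1}$ and concavity imply
\begin{equation}
E(t+h)^{1/(2r+1)}-E(t)^{1/(2r+1)}\ge c_2h.
\label{eq:E2}
\end{equation}

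Let $t_0\le3/4$ satisfy $E(t_0)\ge0$ and $\nu(t_0)>0$, and define $t_{n+1}=t_n+\nu(t_n)$. The steps are less than $1/8$ for small $\eps_0$. They are bounded below, because $E(t_n)\ge E(t_1)>0$. So some $t_n$ lies in $[7/8,1]$, and \eqref{eq:E2} gives $E(t_n)\ge(c_2/8)^{2r+1}$. This is impossible for small $\eps_0$.

Thus $\nu(t)=0$ whenever $t\le3/4$ and $E(t)\ge0$. This proves the last assertion. The change $\phi_i(t)\mapsto(-1)^i\phi_i(1-t)$ preserves the hypotheses and reverses the sign of $E$. Hence $\nu(t)=0$ also when $t\ge1/4$ and $E(t)\le0$.\fin

\section{The Optimal Control Problem}

We use the Pontryagin Principle in the following form (see \cite{FR}). If $u$ minimizes \eqref{eq:cost} and $P$ is its co-state, then for almost every $t$ the value $u(t)$ minimizes
$$
z\longmapsto\sum_{k:\,s\to k}\alpha_{sk}P_k(t)G_{sk}(z)\qquad\hbox{on }[-1,1].
$$
When $r\ge1$, an increasing reparametrization of $[-1,1]$ makes $G_{01}$ affine. The state then depends continuously on the control for the weak-$*$ topology. In particular, optimal controls exist when $r\ge1$.

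\begin{theo}[Concordant diagrams]\label{th:con}
Assume {\rm (W)} and {\rm (G)}.
\begin{itemize}
\item[a)] If $\Gamma$ is coherent, with walks of sign $\sigma$, the unique optimal control is $u\equiv-\sigma$.
\item[b)] If $\Gamma$ is concordant, optimal controls exist. Each of them is bang-bang with at most $r\lceil2Lt_f\rceil$ switchings, where $L$ bounds the norm of the Jacobian of \eqref{eq:net} on the states reachable up to time $t_f$.
\item[c)] If $\Gamma$ is concordant and not coherent, there are data for which the optimal control has arbitrarily many switchings.
\end{itemize}
\end{theo}
\proof
a) The difference of the states corresponding to $u$ and to $-\sigma$ solves a linear system, in which the slopes $G'_{jk}$ are replaced by positive difference quotients. With $P$ the co-state of that system,
$$
\mathbb J(u)-\mathbb J(-\sigma)=\int_0^{t_f}\sum_{k:\,s\to k}\alpha_{sk}P_k\,\big(G_{sk}(u)-G_{sk}(-\sigma)\big)\,dt.
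$$
By Lemma \ref{le:sign}, the integrand is positive at every $t<t_f$ where $u(t)\ne-\sigma$.

b) If $r=0$ the diagram is coherent. If $r\ge1$, the Pontryagin Principle gives $u=-{\rm sign}(\alpha_{01}P_1)$ wherever $P_1\ne0$, and Proposition \ref{pr:zeros} applies.

c) Here $r\ge1$. A walk from $s$ to $T$ without repeated vertices follows the stem until it reaches $T$ or enters $N$. All such walks therefore have the same sign. Since $\Gamma$ is not coherent, it contains a negative cycle, say of length $n\ge2$.

Take linear synapses. Put slopes $1$ and rates $1$ on the cycle, rates $3$ at the other cells, and small slopes on the other arrows between cells. The rightmost eigenvalues are a simple pair close to $-1+e^{\pm i\pi/n}$, and their eigenvectors depend analytically on the small slopes. The $T$-component of the right eigenvector is not identically zero, as one sees by turning on only a shortest walk from the cycle to $T$. Likewise, the component at the cell $1$ of the left eigenvector is not identically zero. Choose positive small slopes for which neither vanishes. Then $P_1$, as a function of $t_f-t\in[0,\infty)$, changes sign infinitely often. It remains to take $t_f$ large and to make the synapses bounded outside the reachable range.\fin

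For the converse, we give the $C^\infty$ synapses the topology of locally uniform convergence of all derivatives.

\begin{theo}[Discordant diagrams]\label{th:dis}
Let $\Gamma$ be a discordant diagram satisfying {\rm (W)}, and let the rates $\lambda_k>0$ be pairwise distinct. There are data with these rates and with $C^\infty$ synapses satisfying {\rm (G)} such that, for these and all sufficiently close data, no bang-bang control is optimal. More precisely:
\begin{itemize}
\item[a)] if $r=0$, the infimum of $\mathbb J$ over the bang-bang controls is strictly larger than its infimum over all the controls;
\item[b)] if $r\ge1$, optimal controls exist, and each of them satisfies $|u|<1$ almost everywhere on $[1/4,3/4]$.
\end{itemize}
\end{theo}
\proof
Let $F,V^\circ,P^\circ,a,b$ be given by Proposition \ref{pr:ref}. For functions $H_a,H_b$ to be chosen, write
$$
\Phi(t,z)=\mu_a(t)H_a(z)-\mu_b(t)H_b(z),\qquad t\le t_f.
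$$
The first and second derivatives of $F$ are bounded. If $\dot V=F(V)+g(t)$, then $|V-V^\circ|\le K(|V(0)-V^\circ(0)|+\|g\|_\infty)$ on $[0,t_f]$. Differentiating $P^\circ\cdot(V-V^\circ)$, we get
\begin{equation}
\Big[P^\circ\cdot(V-V^\circ)\Big]_0^{t_f}=\int_0^{t_f}P^\circ\cdot g\,dt+O\big(|V(0)-V^\circ(0)|^2+\|g\|_\infty^2\big).
\label{eq:first}
\end{equation}

a) On $[-1,1]$ take $H_a(z)=(3z+z^2)/\mu_a(0)$ and $H_b(z)=3z/\mu_b(0)$, so that $\Phi(0,z)=z^2$. Place $\eps H_a$ and $\eps H_b$ on the arrows $s\to a$ and $s\to b$, and add $\eps^2\tanh$ to every arrow of $\Gamma$. Take $V(0)=V^\circ(0)$. By \eqref{eq:first}, uniformly in $u$,
$$
\mathbb J(u)=V_T^\circ(t_f)+\eps\int_0^{t_f}\Phi(t,u(t))\,dt+O(\eps^2).
$$
On some interval $[0,h]$ we have $\Phi(t,0)\le\Phi(t,\pm1)-1/2$. Replacing any bang-bang control by $0$ on $[0,h]$ thus lowers its cost by at least $\eps h/4$, for small $\eps$. The gap persists for nearby data, because $\mathbb J$ depends continuously on the data, uniformly in $u$.

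\smallskip
b) The idea is to make the two branches reward an intermediate value of $V_r$, and to make this reward dominate every other effect of the control.

\step{Step 1: the network}
Put $\theta(t)=1-e^{-\lambda_rt}$, and define $M$ by $M(\theta(t))=\mu_b(t)/\mu_a(t)$ for $t\le3$. Then $M>0$, and $M'>0$ because $\lambda_b>\lambda_a$. Let $\rho$ be smooth, positive on $(\theta(-2),\theta(2))$ and zero elsewhere. Take $H_a'=\rho M$ and $H_b'=\rho$. For $t\le3$,
$$
\Phi_z(t,z)=\mu_a(t)\rho(z)\big(M(z)-M(\theta(t))\big).
$$
Thus $\theta(t)$ is a global minimum point of $\Phi(t,\cdot)$. For $|t|<2$ it is the only one, and $\Phi_{zz}(t,\theta(t))>0$.

Write $y_i=V_i/\eps^2$ for $i\in C$, and consider
\begin{equation}
\begin{split}
\dot V={}&F(V)+\eps\sum_{l=a,b}\alpha_{rl}H_l(y_r)e_l\\
&+\eps^2\Big(\lambda_re_r+\delta\alpha_{01}u\,e_1+\delta\sum_{i=1}^{r-1}\alpha_{i,i+1}\tanh(y_i)\,e_{i+1}\Big)\\
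&+\eps^4\sum_{j\to k,\ j\ne s}\alpha_{jk}\tanh(V_j)\,e_k.
\end{split}
\label{eq:pert}
\end{equation}
This is a smooth network on $\Gamma$ satisfying (G). We let its initial state vary in the set
$$
\mathcal B=\{|y|\le\gamma,\ |d|\le\gamma\},\qquad d\doteq V_R-V_R^\circ(0).
$$
We fix a small $\gamma$, then a much smaller $\delta$, and finally let $\eps\to0$. The constants below do not depend on $\eps$.

All the trajectories from $\mathcal B$ stay within $\eta/2$ of $V^\circ$. By Proposition \ref{pr:ref} c), they satisfy $\dot y_r\ge-\lambda_r(y_r-1)-2\delta$ on $[0,t_1]$, and $y_r\ge1$ afterwards. So $y_r\ge\theta-\gamma-2\delta/\lambda_r$. For small $\gamma$ and $\delta$ it follows that, for every control,
\begin{equation}
y_r>\theta(-1/4)\ \hbox{ on }[0,t_f],\qquad y_r>\theta(2)\ \hbox{ on }[3,t_f].
\label{eq:above}
\end{equation}
In particular, $H_a(y_r)$ and $H_b(y_r)$ are fixed constants for $t\ge3$.

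\step{Step 2: choice of the initial state}
Consider the following function of $V(0)\in\mathcal B$ and of the control:
$$
\Psi=P^\circ(t_f)\cdot\big(V(t_f)-V^\circ(t_f)\big)-P^\circ_R(0)\cdot d+\Lambda|d|^2.
$$
It attains its minimum. By \eqref{eq:first} and \eqref{eq:above}, there is a constant $c_0$ such that
$$
\Psi=\Lambda|d|^2+\eps(c_0+\mathcal I)+O(|d|^2+\eps^2),\qquad
\mathcal I=\int_0^3\big(\Phi(t,y_r)-\Phi(t,\theta)\big)dt\ge0.
$$
Fix $\Lambda$ larger than the constant in the remainder. The choice $V(0)=V^\circ(0)$, $u=0$ gives $y_r=\theta+O(\eps^2)$ on $[0,3]$, and hence $\Psi=\eps c_0+O(\eps^2)$. Consequently every minimizer has $d=O(\eps)$ and $\mathcal I=O(\eps)$. The limits that follow are uniform over the minimizers.

Put $q=\eps P_C$. In the neighbourhood given by Proposition \ref{pr:ref} a), the state and co-state equations read, for $i\in C$ and $l\in R$,
\begin{equation}
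\begin{aligned}
\dot y_i&=-\lambda_iy_i+\lambda_r{\bf 1}_{i=r}+\delta\alpha_{i-1,i}\tanh y_{i-1}+O(\eps^2),\\
\dot q_i&=\lambda_iq_i-\beta_iq_{i+1}-\sum_{j<i,\ i\to j}\alpha_{ij}G_{ij}'(V_i)q_j,\\
\dot V_l&=-\lambda_lV_l+{\rm const}+O(\eps),\qquad \dot P_l=\lambda_lP_l+O(\eps^3).
\end{aligned}
\label{eq:scaled}
\end{equation}
Here $\beta_i=\alpha_{i,i+1}G'_{i,i+1}(V_i)$ for $1\le i<r$. The symbol $\tanh y_0$ stands for $u$, and $\beta_rq_{r+1}$ stands for
$$
\omega(y_r,P_R)\doteq\eps\sum_{l\in N}\alpha_{rl}G'_{rl}(\eps^2y_r)P_l=\sum_{l=a,b}\alpha_{rl}H_l'(y_r)P_l+O(\eps^5).
$$
As $\eps\to0$, the right-hand sides converge locally, with all their derivatives, in the variables $(y,V_R,q,P_R)$. For $u=0$ the limit system has the solution
\begin{equation}
y=(0,\dots,0,\theta),\qquad V_R=V_R^\circ,\qquad q=0,\qquad P_R=P_R^\circ,
\label{eq:limit}
\end{equation}
along which $\omega=\Phi_z(t,\theta(t))=0$.

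The functions $y$ are uniformly Lipschitz on $[0,3]$. So $\mathcal I\to0$ implies $y_r\to\theta$ uniformly on $[0,1]$. Integrating the first line of \eqref{eq:scaled}, we obtain in turn $y_{r-1}\to0,\dots,y_1\to0$ there. Hence a minimizing initial state is interior to $\mathcal B$. Differentiating $\Psi$ with respect to it gives
\begin{equation}
q(0)=0,\qquad P_R(0)=P^\circ_R(0)-2\Lambda d.
\label{eq:trans}
\end{equation}
By Gronwall's lemma, $(y,V_R,q,P_R)$ converges to \eqref{eq:limit} uniformly on $[0,1]$.

\step{Step 3: the singular arc}
Let $\mathcal L$ denote differentiation along the vector field, in the variables $(y,V_R,P_R)$, obtained from \eqref{eq:scaled} by setting $u=0$ and $q=0$. Put $\omega_i=\mathcal L^i\omega$. Since $\omega$ vanishes along \eqref{eq:limit}, the functions $\omega_0,\dots,\omega_r$ tend to zero along the minimizers, uniformly on $[0,1]$.

By \eqref{eq:stem}, $\dot y_i$ involves no $y_j$ with $j<i-1$. Also, $\dot V_R$ involves $y$ only through $y_r$, and $\dot P_R$ does not involve $y$. By induction, for $i<r$ the function $\omega_i$ involves no $y_j$ with $j<r-i$, and
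$$
\partial\omega_i/\partial y_{r-i}=\beta_{r-i}\cdots\beta_{r-1}\,\omega_y,\qquad \omega_y\doteq\partial\omega/\partial y_r.
$$
Let $\beta_0=\delta\alpha_{01}$ be the coefficient of $u$ in $\dot y_1$, and put $B=\beta_0\cdots\beta_{r-1}$. For $0\le i<r$ define
$$
\phi_i=(-1)^i\beta_0\cdots\beta_i\,q_{i+1},\qquad\phi_{r+i}=(-1)^rB\,\omega_i.
$$
On $[0,1]$ the $\beta_i$ are uniformly Lipschitz and bounded away from zero. For $i<r-1$ we have $\dot\omega_i=\omega_{i+1}+O(|q|)$, while $\dot\omega_{r-1}=\omega_r+B\omega_yu+O(|q|)$. Together with \eqref{eq:scaled}, this gives $\dot\phi_i=\phi_{i+1}+O(\sum_{j\le i}|\phi_j|)$ for $i<2r-1$, and
\begin{equation}
(-1)^r\dot\phi_{2r-1}=B^2\omega_y\,u+B\omega_r+O\Big(\sum_j|\phi_j|\Big).
\label{eq:top}
\end{equation}
Now $\omega_y\to\Phi_{zz}(t,\theta(t))>0$, whereas $\omega_r$ and all the $\phi_j$ tend to zero. The Pontryagin Principle gives $\phi_0u=-|\phi_0|$. Thus Lemma \ref{le:core} applies for small $\eps$, with a fixed $K$. By \eqref{eq:top},
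\begin{equation}
u=-\frac{\omega_r}{B\omega_y}
\label{eq:feedback}
\end{equation}
almost everywhere on $[1/4,3/4]$, and this quantity tends to zero with $\eps$. In view of \eqref{eq:trans}, the lemma also gives
\begin{equation}
\omega_0=\dots=\omega_{r-1}=0\quad\hbox{at }t=0.
\label{eq:on}
\end{equation}
Fix a small $\eps$ and a minimizing initial state $V^*$. Every optimal control for $V^*$ gives a minimizer of $\Psi$. So b) holds for these data.

\step{Step 4: nearby data}
Let a sequence of smooth data converge to those just constructed. Reparametrize the controls so that each $G_{01}$ is affine, and choose an optimal control for each term. By weak-$*$ compactness, a subsequence of the states and co-states converges uniformly on $[0,1]$ to those of an optimal control for $V^*$. The definitions and differential relations of Step 3 make sense for any smooth network on $\Gamma$, since they use only \eqref{eq:stem}. They depend continuously on the state, the co-state and finitely many derivatives of the synapses. We may suppose that $\eps$ was chosen so small that Lemma \ref{le:core} applies with $2K$ in place of $K$, with $|\phi_i|\le\eps_0/2$, and with the right side of \eqref{eq:feedback} at most $1/2$ in modulus. Then the lemma and \eqref{eq:feedback} give $|u|<1$ on $[1/4,3/4]$ for all late terms of the subsequence. This proves b) in a neighbourhood.\fin

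Theorems \ref{th:con} and \ref{th:dis} give the announced characterization. When a discordant diagram is stimulated at a single cell, it places no restriction at all on the initial part of an optimal control.

\begin{theo}[Arbitrary optimal controls]\label{th:univ}
Let $\Gamma$ be a discordant diagram satisfying {\rm (W)} in which $s$ has a single target. Let the rates $\lambda_k>0$ be pairwise distinct, and let $w:[0,\ell]\to[-1,1]$ be measurable. There are data with these rates, satisfying {\rm (G)} and with $t_f>\ell$, for which optimal controls exist and all of them equal $w$ almost everywhere on $[0,\ell]$. One synapse has a Lipschitz derivative and all the others are $C^\infty$.
\end{theo}
\proof
Rescaling the time, we may assume that $\ell=1/2$. We keep the notation of the previous proof, and extend the problem backwards to the initial time $-1$.

Let $W(V)$ be the optimal cost from the state $V$ at time $0$. By the minimality of $V^*$ and \eqref{eq:trans},
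\begin{equation}
W(V)\ge W(V^*)+P_R(0)\cdot(V_R-V_R^*)-\Lambda|V_R-V_R^*|^2,\qquad V\in\mathcal B.
\label{eq:support}
\end{equation}

\step{Step 1: the candidate}
On $[-1/2,1/2]$, solve the equations for $(y,V_R,P_R)$ with $q=0$ and with the feedback \eqref{eq:feedback}, starting from $(V^*,P_R(0))$ at time $0$. We mark this solution and its control with a hat. As $\eps\to0$ it tends to \eqref{eq:limit} and $\hat u\to0$, so $\hat u$ is admissible. Along it, $\dot\omega_i=\omega_{i+1}$ for $i<r-1$ and $\dot\omega_{r-1}=0$. Hence \eqref{eq:on} gives $\omega\equiv0$.

Let $\chi(z,P_R)$ be the value that $H_a'(z)$ must take in order that $\omega(z,P_R)=0$. It does not depend on $H_a$, and
$$
\omega(z,P_R)=\alpha_{ra}P_a\big(H_a'(z)-\chi(z,P_R)\big),\qquad
\chi=-\frac{\alpha_{rb}P_b}{\alpha_{ra}P_a}\,\rho(z)+O(\eps^5).
$$
Continue the solution backwards to $[-1,-1/2]$, with $q=0$ and $\hat u(t)=w(t+1)$. On this interval, replace $H_a(y_r)$ by a new unknown $h$, given by
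$$
\dot h=\chi(y_r,P_R)\,\dot y_r,\qquad h(-1/2)=H_a(\hat y_r(-1/2)).
$$
By \eqref{eq:scaled}, on $[-1,1/2]$ we have $(\hat V_R,\hat P_R)\to(V_R^\circ,P_R^\circ)$ in $C^1$. Moreover, $\hat y_r-\theta$ and its derivative are $O(\delta)$. So $\hat y_r$ is increasing and bi-Lipschitz, with range in a fixed compact subset of $\{\rho>0\}$.

We may therefore redefine $H_a$ below the level $\hat y_r(-1/2)$ by $H_a(\hat y_r(t))=h(t)$. Then
\begin{equation}
H_a'(\hat y_r(t))=\chi(\hat y_r(t),\hat P_R(t)),\qquad-1\le t\le1/2.
\label{eq:H}
\end{equation}
This derivative is positive and Lipschitz, also across the junction. Below $\hat y_r(-1)$ we extend $H_a$ as a bounded nondecreasing function with Lipschitz derivative. The new network \eqref{eq:pert} satisfies (G) and has the solution $\hat V$. By \eqref{eq:above}, the trajectories which start from $\mathcal B$ at time $0$ never visit the modified levels. So \eqref{eq:support} remains valid.

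\step{Step 2: global optimality}
Let $V$ correspond to any control, with $V(-1)=\hat V(-1)$. On $[-1,0]$ the function $y_r$ increases, $y-\hat y=O(\delta)$ and $V_R-\hat V_R=O(\eps)$. Since $\delta\ll\gamma$, we have $V(0)\in\mathcal B$, and $y_r$ stays in $\hat y_r([-1,1/2])$.

For $z=\hat y_r(t')$ in this range, \eqref{eq:H} gives
$$
\omega(z,\hat P_R(t))=\alpha_{ra}\hat P_a(t)\big(\chi(z,\hat P_R(t'))-\chi(z,\hat P_R(t))\big).
$$
The $t$-derivative of $\chi(z,\hat P_R(t))$ tends uniformly to $\rho(z)(\mu_b/\mu_a)'(t)>0$. Hence, for some $c>0$ independent of $\eps$,
$$
(z-\hat y_r(t))\,\omega(z,\hat P_R(t))\ge2c\,(z-\hat y_r(t))^2.
$$
Put $\Delta=V_R-\hat V_R$. The cells of $R$ receive arrows only from $R$ and from $r$. Gronwall's lemma therefore gives $|\Delta|\le K\eps\int_{-1}^0|y_r-\hat y_r|\,dt$. The co-state equation gives
$$
\frac{d}{dt}\big(\hat P_R\cdot\Delta\big)=\eps\int_{\hat y_r}^{y_r}\omega(z,\hat P_R)\,dz+O(|\Delta|^2)\ge c\,\eps\,(y_r-\hat y_r)^2-K|\Delta|^2.
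$$
Integrating and using \eqref{eq:support}, we obtain
$$
W(V(0))-W(V^*)\ge(c\,\eps-K'\eps^2)\int_{-1}^0(y_r-\hat y_r)^2\,dt.
$$
Take $\eps$ small. Then the optimal cost on $[-1,t_f]$ is $W(V^*)$, and every optimal trajectory has $y_r=\hat y_r$ and $\Delta=0$ on $[-1,0]$. By \eqref{eq:stem} and the strict monotonicity of the synapses, the equations of the cells $r,r-1,\dots,1$ give in turn $y_{r-1}=\hat y_{r-1},\dots,y_1=\hat y_1$ and $u=\hat u$. A shift of the time by $1$ ends the proof.\fin

We return to the gate \eqref{eq:gate}, for which $r=0$. The proof of Theorem \ref{th:dis} a) uses input synapses of different shapes, whereas in the examples of \cite{DD} they are proportional. Proportionality does not restore the bang-bang property.

\begin{theo}[The pain gate]\label{th:gate}
Let $w:[0,1]\to[-1,1]$ be measurable. There are data on the diagram \eqref{eq:gate}, satisfying {\rm (G)} and with $G_{sE}=G_{sT}$ and $t_f=1+\pi$, for which the unique minimizer of \eqref{eq:cost} is the control $\hat u$ equal to $w$ on $[0,1]$ and to $-1$ on $(1,t_f]$.
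\end{theo}
\proof
Let $m\in(0,1)$ solve $m^2=e^{-m\pi}$. On the reachable range take
$$
\dot V_E=-(1-m)V_E+u,\qquad\dot V_I=-V_I+V_T,\qquad\dot V_T=-V_T-V_I+G(V_E)+u.
$$
Let $\hat V_E$ correspond to $\hat u$. Choose $V_E(0)$ so negative that, for every control, $\dot V_E\ge1$ on $[0,t_f]$ and $V_E(2)\ge\hat V_E(1)$. Define $G$ by
$$
G'(\hat V_E(t))=m+\tan(1-t)\quad(0\le t\le1),\qquad G'(z)=m\quad(z\ge\hat V_E(1)).
$$
On the reachable range $G$ is concave, and it is strictly concave below $\hat V_E(1)$.

Put $\tau=t_f-t$. The co-state of $\hat u$ has $P_T=e^{-\tau}\cos\tau$. By \eqref{eq:adj}, the switching function $\phi=P_E+P_T$ equals $1$ at $\tau=0$ and satisfies
$$
\frac{d}{d\tau}\big(e^{(1-m)\tau}\phi\big)=e^{-m\tau}\big((G'(\hat V_E)-m)\cos\tau-\sin\tau\big).
$$
On $0\le\tau\le\pi$, the function $e^{(1-m)\tau}\phi$ decreases strictly from $1$ to
$$
1-\frac{1+e^{-m\pi}}{1+m^2}=0.
$$
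On $\pi\le\tau\le\pi+1$ its derivative vanishes. Thus $\phi=0$ for $t\le1$ and $\phi>0$ for $t>1$.

For any control we have the exact identity
\begin{align*}
\mathbb J(u)-\mathbb J(\hat u)={}&\int_0^{t_f}\phi\,(u-\hat u)\,dt\\
&+\int_0^{t_f}P_T\big[G(V_E)-G(\hat V_E)-G'(\hat V_E)(V_E-\hat V_E)\big]dt.
\end{align*}
The first integrand is nonnegative. The bracket is nonpositive, and it vanishes for $t\ge2$, while $P_T<0$ for $t\le2$. So the second integrand is nonnegative too. Equality forces $u=-1$ on $(1,t_f]$ and $V_E=\hat V_E$ on $[0,1]$, that is, $u=\hat u$.\fin

\begin{rem}\rm
Convolving $G'$ with a narrow multiple of $\cosh^{-2}$ and taking Riemann sums, one approximates any smooth synapse by a constant plus a finite positive combination of shifted and rescaled hyperbolic tangents. So the open set of Theorem \ref{th:dis} contains networks with real analytic synapses of this kind.\fin
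\end{rem}

\begin{rem}\rm
Let $g_1,g_2$ be as in (G) and $\lambda>0$. The cumulative cost with fading memory
$$
\int_0^{t_f}e^{-\lambda(t_f-t)}\big(g_1(V_T)\pm g_2(u)\big)\,dt
$$
is the final potential of an additional cell. Our criterion therefore applies to it, with or without the term in $u$, through the enlarged diagram. On the other hand, the examples above are mathematical constructions. They show that the bang-bang property cannot be deduced from a discordant diagram. Whether it holds for a particular patient then depends on quantitative information about the data.\fin
\end{rem}

\end{document}
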